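# A SHORT PROOF OF TWO-SHIFT RETRIEVAL IN LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a noise-free signal of length $N$ is a weighted sum of two different cyclic shifts of a known signal. Clausen and Kurth showed that shifts and weights can be recovered in linear time from the Fourier coefficients with indices $0$ and $k$. Their theorem assumes that $k$ is coprime to $N$, both coefficients are nonzero, the shifts are smaller than Euler's totient $\varphi(N)$, and the weights are positive rationals. We give a shorter proof, again for exact arithmetic at unit cost. One equation, linear in each of two unknown roots of unity, replaces the geometric construction and its case distinction. A brief norm estimate selects the correct solution should there be several, a possibility the original proof does not discuss. The proof allows nonzero rational weights of either sign.

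***Index Terms***— Shift Retrieval, Compressive Sensing, Fourier Transform, Roots of Unity, Echo Estimation

## 1. INTRODUCTION

A sensor often receives a signal twice, once directly and once after a reflection. Estimating the delays and amplitudes of the two copies is a basic task in localization and synchronization.

We consider a discrete version of this task. A *reference signal* $\boldsymbol a\in\mathbb C^N$ is known, and the *received signal* is
$$\boldsymbol b=\lambda\, C_\ell(\boldsymbol a)+\rho\, C_r(\boldsymbol a),$$
where $C_\ell$ is the cyclic shift by $\ell$ positions. We want to compute $\ell,r,\lambda,\rho$ from very few Fourier coefficients.

A single shift is usually found by cross-correlation, which takes $O(N\log N)$ operations with the FFT. Ohlsson et al. [2] showed that one suitable Fourier coefficient is enough, and Rusu [3] rederived this using circulant matrices. Clausen and Kurth [1] gave explicit formulas for one shift, a bitwise method for noisy signals, and a linear time algorithm for two shifts with positive rational weights. The last result, Theorem 4 of [1], is their most substantial theorem, and theirs is the only proof of it that we know. Arithmetic of roots of unity also underlies the recovery of binary signals from few Fourier coefficients by Levinson and Markel [4].

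The goal of this paper is a simpler proof of that theorem. Section 2 recalls how to read off one shift. Section 3 contains the new proof. It keeps the normalization, the scan over roots of unity, and the linear independence argument of [1], and replaces all of the geometry by one equation. Section 4 condenses the proof of the noisy recovery criterion of [1] and corrects an index range in its hypothesis.

**Notation:** We write $z^*$ for the complex conjugate of $z$, $[m,n]$ for the set of integers from $m$ to $n$, and $\varphi$ for Euler's totient function. With $\omega:=\exp(2\pi\mathrm i/N)$, the Fourier coefficients of $\boldsymbol a$ are $A_k=\sum_{j<N}\omega^{kj}a_j$, and those of $\boldsymbol b$ are $B_k$. The $j$th entry of $C_\ell(\boldsymbol a)$ is $a_{j-\ell\bmod N}$. As in [1], running times count exact operations on complex numbers, including taking a phase and testing whether a number is an integer. We do not assume a test for rationality.

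## 2. NOISE-FREE RETRIEVAL OF ONE SHIFT

This section collects what we need about one shift; it is all in [1, Section 2]. Reindexing the Fourier sum shows that
$$\text{the $k$th Fourier coefficient of } C_\ell(\boldsymbol a)\text{ is }\omega^{k\ell}A_k. \tag{1}$$

Let $k$ be coprime to $N$, choose $k'$ with $kk'\equiv1 \pmod N$, and put $\zeta:=\omega^k$. A number $v$ of modulus one is a power of $\zeta$ exactly when $t:=N\arg(v)/(2\pi)$ is an integer. In that case
$$v=\zeta^j\quad\text{with}\quad j=k't\bmod N. \tag{2}$$
So, once $k'$ is known, powers of $\zeta$ are recognized and their exponents found in constant time. For $\boldsymbol b=C_\ell(\boldsymbol a)$ and $A_k\ne0$, applying (2) to $v=B_k/A_k$ gives $\ell$.

## 3. RECOVERY OF THE WEIGHTED SUM OF TWO SHIFTS

Let $|u|=|v|=1$. The map $z\mapsto z+uvz^*$ is $\mathbb R$-linear and sends both $u$ and $v$ to $u+v$. Hence every point $Z=\nu u+(1-\nu)v$ with real $\nu$ satisfies
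$$Z+uvZ^*=u+v. \tag{3}$$
This is the classical equation of a chord in complex coordinates. It settles the case of equal weights [1, Theorem 3] at once.

**Theorem 1.** Let $\boldsymbol b=C_\ell(\boldsymbol a)+C_r(\boldsymbol a)$ with $\ell\neq r$ in $[0,N-1]$. Suppose $k$ is coprime to $N$ and $B_k\neq0$, and put $Z:=B_k/(2A_k)$. Then $\omega^{k\ell}$ and $\omega^{kr}$ are the roots of $X^2-2ZX+Z/Z^*$, and (2) yields the two shifts.

**Proof.** By (1), $A_k\ne0$ and the two numbers have sum $2Z\neq0$. By (3), their product is $Z/Z^*$. □

The general case does not depend on Theorem 1. It uses two textbook facts about the field $\mathbb Q(\omega)$, which has degree $n:=\varphi(N)$; see [5, Chapter VI].

- For a primitive $N$th root of unity $\zeta$, the powers $1,\zeta,\dots,\zeta^{n-1}$ are linearly independent over $\mathbb Q$.
- The norm $\mathrm{Nm}(c)$, the product of the images of $c$ under the $n$ automorphisms of the field, is a nonzero integer for every nonzero $c\in\mathbb Z[\omega]$.

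For positive weights and positive shifts, the next statement is Theorem 4 of [1].

**Theorem 2.** Let $\boldsymbol b=\lambda C_\ell(\boldsymbol a)+\rho C_r(\boldsymbol a)$ with $\ell\ne r$ in $[0,\varphi(N)-1]$ and nonzero rational numbers $\lambda,\rho$. Suppose $k$ is coprime to $N$ and $B_0B_k\neq0$. Then $A_0,B_0,A_k,B_k$ determine the pairs $(\ell,\lambda)$ and $(r,\rho)$ up to their order, and these pairs can be computed in time $O(N)$.

**Proof.** Put $\zeta:=\omega^k$, $R:=\{1,\zeta,\dots,\zeta^{n-1}\}$, $x:=\zeta^\ell$, and $y:=\zeta^r$. By (1), $B_0=(\lambda+\rho)A_0$ and $B_k=(\lambda x+\rho y)A_k$. So the data give us $s:=B_0/A_0=\lambda+\rho\ne0$ and
$$Z:=\frac{B_k}{sA_k}=\mu x+(1-\mu)y,\qquad \mu:=\lambda/s. \tag{4}$$
By linear independence, (4) is the only expression of $Z$ as a rational combination of elements of $R$. This proves uniqueness and shows that $Z\notin R$.

*Search.* Call a two-element subset $\{u,v\}$ of $R$ a *candidate* if it satisfies (3). The true pair $\{x,y\}$ is a candidate. Since $1-uZ^*=u(u-Z)^*\neq0$, we can solve (3) for $v$:
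$$v=\frac{Z-u}{1-uZ^*}. \tag{5}$$
One pass over $u\in R$, testing $v$ by (2), therefore lists all candidates. Each comes with its exponents and with the weight $\nu:=(Z-v)/(u-v)$, for which $Z=\nu u+(1-\nu)v$. By the uniqueness of (4), only the true pair has a rational weight.

*Selection.* If there is just one candidate, take it. Otherwise there is a candidate $\{u,v\}\ne\{x,y\}$, and by symmetry we may assume $y\notin\{u,v\}$. Substituting (4) into (3) gives $\mu c=e$, where
$$c:=x+\frac{uv}{x}-y-\frac{uv}{y},\qquad e:=-\frac{(y-u)(y-v)}{y}.$$
Both numbers lie in $\mathbb Z[\omega]$, and $e\ne0$ forces $c\neq0$. Write $\mu=p/d$ in lowest terms, with $d>0$. Then $p^n\,\mathrm{Nm}(c)=d^n\,\mathrm{Nm}(e)$, so $d^n$ divides the nonzero integer $\mathrm{Nm}(c)$. Every conjugate of $c$ is a sum of four roots of unity, so $|\mathrm{Nm}(c)|\le4^n$. Hence $d\le4$, and the true pair is the one candidate with $12\nu\in\mathbb Z$.

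The selected candidate gives the shifts, namely the exponents of $u$ and $v$, with weights $s\nu$ and $s(1-\nu)$, respectively. Finding $\varphi(N)$ by trial division and $k'$ by trying all residues takes $O(N)$ steps, and each $u\in R$ takes constant time. □

For example, let $N=8$, $k=1$, $A_0A_1\neq0$, and $\boldsymbol b=2C_1(\boldsymbol a)-C_2(\boldsymbol a)$, a signal with an inverted echo. Then $s=1$ and $Z=2\omega-\omega^2$. At $u=\omega$, formula (5) returns $v=\omega^2$, and the weight is $\nu=2$.

We compare this with the proof in [1]. That proof draws the chord through $Z$ perpendicular to the radius and distinguishes two cases. It refers one case to the equal-weight theorem, handles the other by intersecting rays with the circle in Cartesian coordinates, and obtains the weights from a ratio of distances. The search paragraph replaces all of these steps. It never needs $Z$ to lie inside the circle, which is why the weights may have either sign.

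The selection paragraph has no counterpart in [1], and it could be omitted if rationality were testable. A scan accepts any chord through $Z$ with suitable endpoints, while linear independence excludes only competing chords with *rational* weights. We do not claim that a false candidate ever occurs in $R$. The bound $d\le4$ makes it unnecessary to decide this.

The ingredients are classical. The map (5) also appears in the geometry of Blaschke products of degree two [6]. Bounding a divisor by a norm is a standard device, and Inoue and Watanabe [7] use cyclotomic norms to restrict rational quotients arising from diagonals of regular polygons. No classification of rational relations among roots of unity, such as those in [8, 9], is needed here.

## 4. NOISY RETRIEVAL OF ONE SHIFT

Let $N=2^t$ and $\ell\in[0,N-1]$. Suppose we observe a noisy version of $C_\ell(\boldsymbol a)$, with Fourier coefficients $\widetilde B_k=\omega^{k\ell}A_k+E_k$. Put $\ell_m:=\ell\bmod2^m$, so that $\ell_0=0$ and $\ell_t=\ell$. The following is [1, Theorem 5] in its sign form. The idea of the proof is the one in [1] and resembles Kitaev's bitwise phase estimation [10]. Starting from $\ell_0$ removes the separate base case.

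**Theorem 3.** Let $m\in[1,t]$ and $k=N/2^m$, and suppose $|E_k|<|A_k|$. Then $w:=\omega^{-k\ell_{m-1}}\widetilde B_k/A_k$ has nonzero real part, and
$$\ell_m=\begin{cases}\ell_{m-1}&\text{if }\mathrm{Re}(w)>0,\\ \ell_{m-1}+2^{m-1}&\text{if }\mathrm{Re}(w)<0.\end{cases}$$

**Proof.** Write $\ell=\ell_{m-1}+2^{m-1}h$, so the next bit of $\ell$ is $h\bmod 2$. Since $\omega^{k2^{m-1}}=-1$, we have $|w-(-1)^h|=|E_k/A_k|<1$. Thus $\mathrm{Re}(w)$ has the sign of $(-1)^h$. □

This rule picks whichever of the two points $\pm\omega^{k\ell_{m-1}}$ is nearer to $\widetilde B_k/A_k$, as in [1]. It recovers $\ell$ in $t$ steps if the noise bound holds for $k=1,2,4,\dots,N/2$.

The hypothesis printed in [1] omits $k=1$, which the last step needs. Indeed, take $E_1=-2\omega^\ell A_1$ and all other $E_k$ equal to zero. The coefficients used are then exactly those of the noise-free shift by $\ell+N/2$.

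## 5. CONCLUSION

We have reproved the two-shift theorem of Clausen and Kurth, in exact arithmetic and under its original conditions on the shifts and the Fourier coefficients, now for nonzero rational weights of either sign. The chord equation lists the possible pairs of shifts in one pass. Linear independence shows that only the true pair has rational weights. If the list has more than one entry, a norm estimate reduces the choice to one integrality test per entry.
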